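# Short proofs of the complexity of tensor times same vector for nonuniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency tensor of a nonuniform hypergraph $H$ with $n$ vertices and maximum hyperedge size $r$ has $n^r$ entries. Aksoy, Amburg, and Young showed that it can nevertheless be multiplied by the same vector in all modes but one in time $O(r^2\log r\,\mathrm{Vol}(H))$, and they bounded the running time of their algorithm from below in terms of the average hyperedge size. We give short proofs of these results for any fixed number of free modes. Correctness is one application of inclusion–exclusion, and the lower bounds are one application of Jensen's inequality. One published lower bound turns out to be false in a narrow range, and our proof yields its sharp correction. We also show that the worst-case guarantee requires neither the fast Fourier transform nor a division into small and large hyperedges: schoolbook multiplication already gives $O(r^2\,\mathrm{Vol}(H))$.

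## 1. Introduction

A tensor can record which vertices of a hypergraph occur together without reducing hyperedges to pairs. When hyperedges vary in size, Banerjee, Char, and Mondal [2] obtain such a tensor by repeating the vertices of each hyperedge, in all possible ways, until it has the maximum size $r$. The result is far too large to store. Eigenvector and decomposition methods, however, access it mainly through the tensor times same vector (TTSV) operation, so their feasibility depends on performing this operation directly on the hypergraph.

Aksoy, Amburg, and Young [1] achieved this in polynomial time. Their main result [1, Proposition 3.3] determines the running time of a generating function algorithm and bounds it from above and below. They derive the algorithm by grouping tensor entries into multisets and summing multinomial coefficients, and they also record a derivation by differentiation, due to a referee. Their bounds come from an extremal analysis of the hyperedge sizes. It treats small and large hyperedges separately, applies an exchange argument, and then optimizes over the two class averages, with the last calculation left to the reader. Shivakumar et al. [8] later accelerated the algorithm by storing shared convolutions in a forest, though an isolated hyperedge still needs quadratically many convolutions. We know of no other proof of the bounds in [1].

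In this work, we replace the extremal analysis by a single convex function: the exponential $2^x$, continued along its tangent line from $x=\log_2 r$. This function lies below the cost of both subroutines of [1], so Jensen's inequality applies to all hyperedges together. The argument needs no hypothesis on the average hyperedge size $\delta$ and is sharp up to constants. It recovers every assertion of [1, Proposition 3.3], except that the third lower bound acquires a factor $1-(\log_2 r)/\delta$. This factor matters only when $\delta\sim\log_2 r$, and we show that the bound is false without it. We also give a more elementary algorithm with a better worst-case bound.

The individual tools are classical. The two formulas in Lemma 3.1 appear in [1], and we derive them in the reverse order, by the inclusion–exclusion argument familiar from Ryser's formula for the permanent [7]. Products of the same form are standard in coupon collecting [5]. Our elementary algorithm uses prefix and suffix products, a well-known device from reverse-mode differentiation [3, 9].

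Section 2 fixes notation, and Section 3 contains the complete proof. Section 4, which that proof does not use, establishes sharpness and the need for the correction. Section 5 closes with two questions.

## 2. Preliminaries

We follow the notation of [1]. A *hypergraph* $H=(V,E)$ has vertex set $V=\{1,\dots,n\}$ and $m\ge1$ distinct nonempty hyperedges $e\subseteq V$, with arbitrary real weights $w_e$. Its *rank*, *volume*, and *average hyperedge size* are
$$r=\max_{e\in E}|e|,\qquad \mathrm{Vol}(H)=\sum_{e\in E}|e|,\qquad \delta=\frac{\mathrm{Vol}(H)}{m}.$$
A *word* is a finite sequence $p$ of vertices, and its *support* $\operatorname{supp}(p)$ is the set of vertices it contains.

**Definition 2.1** (Adjacency tensor [2]). A *blowup* of a hyperedge $e$ is a word of length $r$ with support $e$. The *adjacency tensor* $\mathcal A$ has order $r$, with $\mathcal A_p=w_e$ if $p$ is a blowup of $e\in E$, and $\mathcal A_p=0$ for all other words $p$ of length $r$.

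Fix a number $j\ge1$ of free modes and put $d=r-j\ge0$. Given $\mathbf b\in\mathbb R^n$, the *weight* of a word $p=p_1\dots p_d$ is $\mathbf b_{p_1}\cdots\mathbf b_{p_d}$. The operation TTSV$j$ returns the order $j$ tensor
$$\left[\mathcal A\mathbf b^{d}\right]_{i_1\dots i_j}=\sum_{p\in V^d}\mathcal A_{i_1\dots i_jp_1\dots p_d}\,\mathbf b_{p_1}\cdots\mathbf b_{p_d}.$$
We write $\mathbf b(S)=\sum_{u\in S}\mathbf b_u$, take $0^0=1$, and let $f[t^d]$ be the coefficient of $t^d$ in a power series $f$. Throughout,
$$L=\log_2 r\qquad\text{and}\qquad k^*=L+\log_2L.$$

As in [1], running time counts arithmetic operations, and output entries that no hyperedge touches cost nothing. Power series are truncated after degree $d$. Forming $\exp(xt)$ then takes $O(r)$ operations. Multiplying two series takes $O(r^2)$ operations by the schoolbook method, or $\Theta(rL)$ by the fast Fourier transform (FFT) [4].

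Implied constants depend only on $j$, and $o(1)$ refers to $r\to\infty$. In running time estimates we assume $r\ge4^j$, since for bounded $r$ the algorithms below take time $\Theta(\mathrm{Vol}(H))$. In particular, $2j\le L\le k^*\le 2L$.

## 3. Tensor times same vector via words

We first compute the contribution of one hyperedge and deduce the worst-case guarantee by elementary means. We then prove the finer bounds for the algorithm of [1].

### 3.1. Inclusion–exclusion approach

Consider $j=1$ and $e=\{u,v\}$. A word in $e^{r-1}$ extends $v$ to a blowup of $e$ unless it avoids $u$. Hence $e$ contributes $w_e\big((\mathbf b_u+\mathbf b_v)^{r-1}-\mathbf b_v^{r-1}\big)$ to the entry at $v$. The same reasoning applies in general.

**Lemma 3.1.** *Let $i_1,\dots,i_j$ be vertices, not necessarily distinct, and let $I=\{i_1,\dots,i_j\}$. Then $[\mathcal A\mathbf b^d]_{i_1\dots i_j}=\sum_{e\in E,\,e\supseteq I}w_e\,c(e,I)$, where*
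$$c(e,I)=\sum_{I\subseteq S\subseteq e}(-1)^{|e\setminus S|}\,\mathbf b(S)^d.\tag{3.1}$$
*Equivalently,*
$$c(e,I)=d!\,\Big(\exp(\mathbf b(I)t)\prod_{u\in e\setminus I}\big(\exp(\mathbf b_ut)-1\big)\Big)[t^d].\tag{3.2}$$

*Proof.* The total weight of the words in $S^d$ is $\mathbf b(S)^d$. Thus (3.1) counts the weight of $p\in e^d$ with multiplicity
$$\sum_{I\cup\operatorname{supp}(p)\subseteq S\subseteq e}(-1)^{|e\setminus S|}.$$
This is $1$ if $I\cup\operatorname{supp}(p)=e$, that is, if $i_1\dots i_jp$ is a blowup of $e$, and it is $0$ otherwise. The first claim follows. Expanding the product in (3.2) and using $d!\exp(xt)[t^d]=x^d$ gives (3.1). ∎

When only $i_j$ varies, the series in (3.2) differ from one common product in at most one factor. A sweep through the hyperedge in each direction therefore computes them all.

> **TTSV$j$-Sweep:** TTSV$j$ via prefix and suffix products
>
> **Data:** rank $r$ hypergraph $(V,E,w)$, vector $\mathbf b$
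>
> **Result:** $\mathcal Y=\mathcal A\mathbf b^{d}$
>
> Start with $\mathcal Y=0$. For each $e=\{u_1,\dots,u_s\}\in E$ and each $(i_1,\dots,i_{j-1})\in e^{j-1}$ (a single empty tuple if $j=1$):
>
> 1. For $a=1,\dots,s$, let $f_a=\exp(\mathbf b_{u_a}t)$ if $u_a\in\{i_1,\dots,i_{j-1}\}$, and $f_a=\exp(\mathbf b_{u_a}t)-1$ otherwise.
> 2. From $P_0=Q_{s+1}=1$, compute all $P_a=P_{a-1}f_a$ and all $Q_a=f_aQ_{a+1}$.
> 3. For $a=1,\dots,s$, add $w_e\,d!\,\big(P_{a-1}\exp(\mathbf b_{u_a}t)\,Q_{a+1}\big)[t^d]$ to $\mathcal Y_{i_1\dots i_{j-1}u_a}$.

**Proposition 3.2.** *With schoolbook multiplication, TTSV$j$-Sweep computes $\mathcal A\mathbf b^{r-j}$ in time*
$$O\Big(r^2\sum_{e\in E}|e|^j\Big)=O\big(r^{j+1}\,\mathrm{Vol}(H)\big).$$

*Proof.* The series in step 3 is the one in (3.2) for $I=\{i_1,\dots,i_{j-1},u_a\}$, so the output is correct. Each of the $|e|^{j-1}$ tuples for $e$ needs at most $4|e|$ multiplications of series, at cost $O(r^2)$ each. ∎

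This already improves on the worst-case guarantees of [1], which are $O(r^2L\,\mathrm{Vol}(H))$ for TTSV1 and $O(r^3L\,\mathrm{Vol}(H))$ for TTSV2. If the FFT is allowed, the same count gives $O(r^jL\,\mathrm{Vol}(H))$, saving a factor of $r$ over [1].

### 3.2. Tangent line approach

The remaining assertions of [1] concern the following algorithm, which is correct by Lemma 3.1. For $j=1,2$ it is the algorithm analyzed there, up to the order of the loops and a constant factor saved by symmetry.

> **TTSV$j$-Gen** [1]: TTSV$j$ via generating functions
>
> **Data:** rank $r$ hypergraph $(V,E,w)$, vector $\mathbf b$
>
> **Result:** $\mathcal Y=\mathcal A\mathbf b^{d}$
>
> Start with $\mathcal Y=0$. For each $e\in E$ and each $(i_1,\dots,i_j)\in e^j$, with $I=\{i_1,\dots,i_j\}$:
>
> 1. If $|e|\le k^*$, evaluate $c(e,I)$ term by term from (3.1), using repeated squaring.
> 2. Otherwise, evaluate $c(e,I)$ from (3.2), multiplying in one factor at a time by the FFT.
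> 3. Add $w_e\,c(e,I)$ to $\mathcal Y_{i_1\dots i_j}$.

We express the lower bound through the function that follows $2^x$ up to $x=L$ and then follows its tangent line:
$$g(x)=\begin{cases}2^x & x\le L,\\ r\big(1+(x-L)\ln2\big) & x> L.\end{cases}$$

**Proposition 3.3.** *For every rank $r$ hypergraph $H$, the running time of TTSV$j$-Gen is*
$$T=\Theta\Bigg(\sum_{|e|\le k^*}|e|^j\,2^{|e|}L+\sum_{|e|>k^*}|e|^{j+1}\,rL\Bigg).\tag{3.3}$$
*It satisfies*
$$T=O\big(r^{j+1}L\,\mathrm{Vol}(H)\big)\qquad\text{and}\qquad T=\Omega\big(\mathrm{Vol}(H)\,\delta^{j-1}g(\delta)\,L\big).\tag{3.4}$$
*In particular, $T$ is*
$$\begin{cases}\Omega\big(\mathrm{Vol}(H)\,\delta^{j-1}\,2^{\delta}L\big) & \delta<\tfrac12k^*,\\[2pt] \Omega\big(\mathrm{Vol}(H)\,\delta^{j-1}\,2^{(1-o(1))\delta}L\big) & \tfrac12k^*\le\delta\le k^*,\\[2pt] \Omega\big((1-L/\delta)\,\mathrm{Vol}(H)\,\delta^{j}\,rL\big) & k^*<\delta.\end{cases}\tag{3.5}$$

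*Proof.* Step 1 sums $2^{|e\setminus I|}=\Theta(2^{|e|})$ terms. Each takes $O(|e|)=O(L)$ additions and $\Theta(L)$ multiplications. Step 2 performs $|e\setminus I|=\Theta(|e|)$ multiplications of series, each of cost $\Theta(rL)$. This proves (3.3), which we write as
$$T=\Theta\Big(L\sum_{e\in E}|e|^jh(|e|)\Big),\qquad h(x)=\begin{cases}2^x & x\le k^*,\\ rx & x>k^*.\end{cases}$$
Since $2^{k^*}=rL\le r^2$, we have $h(|e|)\le r^2$ for every $e$. The upper bound follows from $|e|^j\le r^{j-1}|e|$.

For the lower bound, observe that $g\le h$. Indeed, $g(x)\le2^x$ because $2^x$ lies above its tangents, and for $x>L$ we have $g(x)=r(1-\ln r+x\ln2)\le rx$. Moreover, $g$ and $g'(x)=\min\{2^x,r\}\ln2$ are positive and nondecreasing. Hence $x^jg(x)$ has nondecreasing derivative on $x>0$, so it is convex there. By Jensen's inequality [6],
$$\sum_{e\in E}|e|^jh(|e|)\ \ge\ \sum_{e\in E}|e|^jg(|e|)\ \ge\ m\,\delta^jg(\delta)\ =\ \mathrm{Vol}(H)\,\delta^{j-1}g(\delta).$$
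This proves (3.4).

To obtain (3.5), we evaluate $g$. If $\delta<\frac12k^*\le L$, then $g(\delta)=2^\delta$. If $\delta\le k^*$, then $g(\delta)\ge2^{\min\{\delta,L\}}\ge2^{\delta L/k^*}$, and $L/k^*\to1$. If $\delta>k^*$, then $g(\delta)\ge r(\delta-L)\ln2$. ∎

The case $j=1$ is [1, Proposition 3.3], and the case $j=2$ is its counterpart for TTSV2-Gen in [1, Section SM1]. Apart from the additional lower bound in (3.4), the statements differ in two ways. First, we do not assume $2+\epsilon<\delta<(1-\epsilon)r$. Second, the last line of (3.5) appears in [1] without the factor $1-L/\delta$. The two versions of that line are equivalent whenever $\delta\ge(1+\eta)L$ for a fixed $\eta>0$.

## 4. Sharpness of the lower bound

We now show that the lower bound in (3.4) is attained across the range of $\delta$. The point of tangency suggests the construction: just above $L$, a mixture of hyperedges of sizes about $L$ and $2L$ can be cheaper than hyperedges of one common size.

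**Proposition 4.1.** *For every integer $x$ with $2\le x<r$, there is a rank $r$ hypergraph $H$ with $x<\delta<x+1$ on which TTSV$j$-Gen runs in time $\Theta\big(\mathrm{Vol}(H)\,\delta^{j-1}g(\delta)\,L\big)$.*

*Proof.* Let $\lambda=\lfloor L\rfloor$ and $N=\lambda r^{j+2}$. Choose $N$ disjoint hyperedges of average size $x$ as follows. If $\lambda<x<2\lambda$, a fraction $(x-\lambda)/\lambda$ of them have size $2\lambda$ and the rest have size $\lambda$. Otherwise, all have size $x$. Add one further disjoint hyperedge of size $r$, so that $\delta=x+(r-x)/(N+1)$ lies strictly between $x$ and $x+1$.

We claim that the mean $\bar h$ of $h(|e|)$ over the first $N$ hyperedges is $O(g(x))$. If $x\le\lambda$, then $\bar h=2^x=g(x)$. Suppose instead that $x>\lambda$. Then $x\ge\lambda+1>L$, so
$$g(x)\ge r(1+x-L)\ln2\ge r(x-\lambda)\ln2.$$
Also $h(y)\le ry$ for all $y\ge L$, because $2^{k^*}=rL$. If $x\ge2\lambda$, this gives $\bar h\le rx\le2r(x-\lambda)$. If $\lambda<x<2\lambda$, it gives
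$$\bar h\le 2^\lambda+\frac{x-\lambda}{\lambda}\cdot2\lambda r\le3r(x-\lambda).$$
The claim follows.

The first $N$ hyperedges have size at most $2x$, and the last has $|e|^jh(|e|)\le r^{j+2}\le N$. Therefore
$$\sum_{e\in E}|e|^jh(|e|)\le N(2x)^j\,\bar h+N=O\big(m\,\delta^jg(\delta)\big),$$
which matches the lower bound in (3.4). ∎

**Remark 4.2.** Take $x=\lceil k^*\rceil$ and let $r\to\infty$. These hypergraphs have $k^*<\delta<k^*+2$, so they satisfy the hypotheses of the third lower bound in [1, Proposition 3.3]. However, $g(\delta)=\Theta(r\log L)$, so
$$\frac{T}{\mathrm{Vol}(H)\,\delta^j\,rL}=\Theta\Big(\frac{\log\log r}{\log r}\Big)\longrightarrow0.$$
Thus that bound and its TTSV2 counterpart are false as printed, and the factor $1-L/\delta$ cannot be removed. The case missed in [1] is that hyperedges of size below $k^*$ can carry almost all the volume even though $\delta>k^*$. The running time formula and upper bounds of [1] are unaffected.

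## 5. Conclusion and future work

Inclusion–exclusion and two sweeps through each hyperedge suffice to perform TTSV in low-degree polynomial time. One tangent line determines the best-case behavior of the algorithm of Aksoy, Amburg, and Young.

Two questions remain. First, the lower bounds here, like those in [1], describe one algorithm. How many arithmetic operations does TTSV1 itself require? Second, our analysis assumes exact arithmetic. For nonnegative weights and vectors, the schoolbook version of TTSV$j$-Sweep handles only nonnegative coefficients and so avoids cancellation. It would be useful to know whether a suitable rescaling also avoids the underflow that limits the experiments of [1] to $r\le100$.

## References

[1] S. G. Aksoy, I. Amburg, and S. J. Young, *Scalable tensor methods for nonuniform hypergraphs*, SIAM J. Math. Data Sci., 6 (2024), pp. 481–503. Statements and numbering refer to arXiv:2306.17825.

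[2] A. Banerjee, A. Char, and B. Mondal, *Spectra of general hypergraphs*, Linear Algebra Appl., 518 (2017), pp. 14–30.

[3] W. Baur and V. Strassen, *The complexity of partial derivatives*, Theoret. Comput. Sci., 22 (1983), pp. 317–330.

[4] J. W. Cooley and J. W. Tukey, *An algorithm for the machine calculation of complex Fourier series*, Math. Comp., 19 (1965), pp. 297–301.

[5] P. Flajolet, D. Gardy, and L. Thimonier, *Birthday paradox, coupon collectors, caching algorithms and self-organizing search*, Discrete Appl. Math., 39 (1992), pp. 207–229.

[6] J. L. W. V. Jensen, *Sur les fonctions convexes et les inégalités entre les valeurs moyennes*, Acta Math., 30 (1906), pp. 175–193.

[7] H. J. Ryser, *Combinatorial Mathematics*, Carus Math. Monogr. 14, Mathematical Association of America, 1963.

[8] S. Shivakumar, I. Amburg, S. G. Aksoy, J. Li, S. J. Young, and S. Aluru, *Fast parallel tensor times same vector for hypergraphs*, arXiv:2311.08595, 2023.

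[9] B. Speelpenning, *Compiling Fast Partial Derivatives of Functions Given by Algorithms*, PhD thesis, University of Illinois at Urbana-Champaign, 1980.
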